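# Spurious Invariance in Nonparametric Wasserstein Variance Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Wasserstein variance minimization (WVM) declares a predictor causal when no function of the other predictors leaves residuals with the same distribution in every environment. We determine what this criterion can deliver over nonparametric classes. For continuous predictors and any class dense in $L^2$, we give an exact formula for the minimal Wasserstein variance, in which the target enters only through its means. It vanishes as soon as the laws of the other predictors are linearly independent. In that case we construct a function whose residuals are *exactly* invariant, so that no method can certify the predictor as a cause under hidden confounding. We then consider a Sobolev ball of smoothness $d$ and radius $R$, with $p$ predictors. For every smooth model with linearly independent laws, the minimal Wasserstein variance is at most $R^{-\gamma+o(1)}$, and every valid test of residual invariance needs $R^{\gamma-o(1)}$ observations, where $\gamma=(p-1)/\min\{d-(p-1)/2,\,2\}$. Both exponents are sharp for periodic classes.

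## 1 INTRODUCTION

A causal mechanism does not change when other variables are intervened on. Invariant causal prediction (ICP; Peters et al., 2016; Heinze-Deml et al., 2018) uses this fact to find the direct causes of a target. It searches for regressions whose residuals have two properties: they are independent of the predictors used, and their law is the same in all environments.

Martinet et al. (2022) keep only the second property. This lets their WVM algorithm replace the $2^p$ tests of ICP by $p$ minimizations, and tolerate hidden confounders. They prove consistency for bounded subsets of a Sobolev space, and extend it to growing classes such as splines and wavelets. They note that WVM may identify fewer causes than ICP, and that the standard identifiability conditions for linear models still apply. How much is lost over nonparametric classes is not addressed.

The closest lower bounds that we know of concern linear models. Goddard et al. (2022) bound the error probability of ICP, and Gu et al. (2025) prove that finding an invariant set is NP-hard. On the positive side, Wang et al. (2024) give conditions under which invariance of the risk alone identifies a linear model.

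Residual invariance also means that the environment is an independent instrument. Independence can identify structural functions that mean restrictions cannot, even with a binary instrument (Dunker et al., 2014; Saengkyongam et al., 2022; Loh, 2023). Gunsilius (2021) proves that instrument validity is untestable with a continuous treatment, but allows an arbitrary nonadditive outcome equation. One might therefore hope that additive noise gives WVM real identifying power.

In this work, we show that this power disappears as the function class grows, and we find the rate at which it does. Our examples are not worst-case distributions: a spurious invariant regression is built inside *every* model that satisfies our assumptions.

The proofs use several known ideas. Replacing randomization by a function of a continuous variable is the purification of Dvoretzky et al. (1951). Chen and Niles-Weed (2022) show that added noise hides the difference between laws with matching moments. Our exact construction alternates approximation and correction, in the spirit of Nash (1954). The main difficulties are that purification matches only finitely many integrals, whereas equality in law requires infinitely many, and that a smooth function imitates noise poorly near its critical points.

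Section 2 recalls the setting. Section 3 treats unrestricted classes, Section 4 treats Sobolev balls, and Section 5 concludes. Proofs are in the appendices.

## 2 BACKGROUND

In each environment $e\in[E]$, with $E\ge2$, we observe $n_e$ i.i.d. copies of $(X^e,Y^e)\in\mathbb R^p\times\mathbb R$, with law $P_e$. The samples are independent of one another, and $n=\sum_e n_e$.

Fix a predictor $k$. Let $Z\in\mathbb R^m$ collect the other $m=p-1\ge1$ predictors, and let $\pi_e$ be the law of $Z^e$. Fix positive weights $w_e$ summing to one, and set $\pi=\sum_e w_e\pi_e$.

**Wasserstein Variance Minimization.** Let $\nu_e(f)$ be the law of $Y^e-f(Z^e)$. We call $f$ *invariant* if $\nu_1(f)=\dots=\nu_E(f)$. The Wasserstein variance of the residuals is

$$
\mathrm{WV}(f)\doteq\inf_\nu\sum_e w_eW_2^2(\nu_e(f),\nu)=\sum_{e<e'}w_ew_{e'}W_2^2(\nu_e(f),\nu_{e'}(f)).\tag{1}
$$

The second equality holds because, on the line, $W_2$ is the $L^2$ distance between quantile functions.

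For a class $\mathcal F$ of functions of $Z$, let $\Gamma(\mathcal F)\doteq\inf_{f\in\mathcal F}\mathrm{WV}(f)$. WVM tests the hypothesis $\Gamma(\mathcal F)=0$. The predictor $k$ is *identifiable for WVM* when $\Gamma(\mathcal F)>0$.

**Hidden Confounding.** The general setting of Martinet et al. (2022, Appendix B) includes all models of the form

$$
X=h(I,H,\eta),\qquad Y=f^*(X)+H,\tag{2}
$$

where the environment $I$, the confounder $H$ and the noise $\eta$ are independent. The direct causes are the variables on which $f^*$ depends.

**Additional Notation.** We write $\mathbb T^m=\mathbb R^m/\mathbb Z^m$, $\mathrm{TV}$ for total variation distance, and $\hat v(\omega)=\int e^{i\omega a}v(a)\,da$. The symbols $\lesssim$ and $\asymp$ hide constants that may depend on the model and on fixed parameters, but not on $R$.

## 3 SPURIOUS INVARIANCE

Over a rich class, comparing entire residual distributions gives exactly the same value as comparing their means.

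**Theorem 1 (Only the means matter).** *Suppose that $\pi$ is atomless, that each $Y^e$ is square integrable, and that $\mathcal F$ is a dense subset of $L^2(\pi)$. Then*

$$
\Gamma(\mathcal F)=\max\Big\{\Big(\sum_e c_e\,\mathbb EY^e\Big)^2:\ \sum_e c_e\pi_e=0,\ \ \sum_e\frac{c_e^2}{w_e}\le1\Big\}.
$$

*In particular, $\Gamma(\mathcal F)=0$ whenever $\pi_1,\dots,\pi_E$ are linearly independent.*

With two environments, linear independence just means $\pi_1\neq\pi_2$. Any change in the law of the other predictors therefore makes $k$ unidentifiable for WVM, however strong its effect. For bounded predictors, Theorem 1 covers polynomials and complete spline, Fourier and wavelet sieves. For such sieves and linearly independent atomless laws, the alternative hypothesis in Theorem 4 of Martinet et al. (2022) never holds.

A zero infimum could be an artifact of the loss, since there might be no invariant function at all. The next result rules this out.

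**Theorem 2 (Exact invariance).** *Suppose that $\pi_1,\dots,\pi_E$ are atomless and linearly independent, and that $\mathbb Ee^{c|Y^e|}<\infty$ for some $c>0$ and all $e$. Then there is an invariant $f\in L^2(\pi)$. There are infinitely many such functions, even up to additive constants.*

Nothing is assumed about the dependence between $Y$ and $Z$, and the proof applies to any subvector $Z$ of the predictors. Thus, under these hypotheses, an independent instrument with finitely many values never identifies an additive structural function within $L^2$.

**Corollary 1 (Any predictor can be the only cause).** *If the hypotheses of Theorem 2 hold with $Z=X_j$, then $(P_e)_{e\in[E]}$ is generated by a model (2) in which $f^*$ is a square-integrable function of $X_j$ alone.*

*Proof.* Let $H$ have the common law of $Y^e-f(X_j^e)$. Let $h(e,H,\eta)$ sample $X^e$ from its conditional law given that this residual equals $H$. ∎

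Consequently, for $k\ne j$, a test of "$X_k$ is not a direct cause" that is valid over these models has power at most its level, at every sample size.

## 4 THEORETICAL ANALYSIS OVER SOBOLEV BALLS

Regularization can keep $\Gamma$ positive, and we now ask how large it can keep it. Fix an integer $d>m/2$, and let $\mathcal B_R$ be the closed ball of radius $R$ in $W^{d,2}(\mathbb T^m)$. Define

$$
\sigma\doteq\min\{d-m/2,\ 2\},\qquad \gamma\doteq m/\sigma .
$$

**Assumption 1 (Smooth model).** *Each $Z^e$ takes values in $[0,1)^m$, identified with $\mathbb T^m$, and the $\pi_e$ are linearly independent. Each $(Y^e,Z^e)$ has a density $p_e\in C^\infty(\mathbb R\times\mathbb T^m)$. This density and all its derivatives decay faster than any power of $|y|$, uniformly in $z$.*

Smooth densities that vanish near the boundary of the cube are allowed. The next assumption is used only to show that our bounds are attained.

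**Assumption 2 (Uniform contrast).** *The functions $M_e(t,z)\doteq\int e^{ty}p_e(y,z)\,dy$ are bounded in $z$ for every $t$. For some $s\neq0$, we have $\inf_z\{M_1(s,z)-M_2(s,z)\}>0$.*

**Theorem 3 (Decay of the signal).** *Let Assumption 1 hold, and let $\varepsilon>0$.*

*(i) For all large $R$ there is $f_R\in\mathcal B_R$ such that, for all $e,e'$,*

$$
W_2^2(\nu_e(f_R),\nu_{e'}(f_R))+\mathrm{TV}(\nu_e(f_R),\nu_{e'}(f_R))\le R^{-\gamma+\varepsilon}.
$$

*In particular, $\Gamma(\mathcal B_R)\le R^{-\gamma+\varepsilon}$.*

*(ii) If Assumption 2 also holds, then $\Gamma(\mathcal B_R)=R^{-\gamma+o(1)}$ as $R\to\infty$.*

The function $f_R$ has two parts. The first matches many moments of the residuals across environments. The second oscillates quickly and acts as large independent noise, which hides the remaining differences. This imitation fails only near critical points. The exponent arises because $R^{-\gamma+o(1)}$ is the smallest volume on which a function in $\mathcal B_R$ can be within one unit of its minimum.

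Since Theorem 3 controls total variation, changing the loss or the threshold cannot help.

**Theorem 4 (Sample complexity).** *Let Assumption 1 hold, and let $\varepsilon>0$ and $\alpha\in(0,1)$.*

*(i) For all large $R$ there are laws $Q_e\le2P_e$, generated by a model (2) with $f^*\in\mathcal B_R$, such that $\mathrm{TV}(P_e,Q_e)\le R^{-\gamma+\varepsilon}$. Hence every level-$\alpha$ test of $\Gamma(\mathcal B_R)=0$ has power at most $\alpha+nR^{-\gamma+\varepsilon}$ against $(P_e)$.*

*(ii) If Assumption 2 also holds, there is a test of $\Gamma(\mathcal B_R)=0$ that has level $\alpha$ at every sample size, and whose power tends to one as $R\to\infty$ provided that $\min(n_1,n_2)\ge R^{\gamma+\varepsilon}$.*

**The Exponent.** Martinet et al. (2022) require $d>p/2$. The smallest such $d$ gives $\gamma=p-1$ for odd $p$, and $\gamma=2(p-1)/3$ for even $p$. Every larger $d$ gives $\gamma=(p-1)/2$. The exponent is therefore linear in $p$ at every level of smoothness.

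A periodic function in $\mathcal B_R$ has Sobolev norm $O(R)$ on any fixed bounded domain of $\mathbb R^p$. So part (i) of both theorems also holds for their nonperiodic balls.

**An Example.** Take $E=2$ and

$$
X_k^e=V+\mathbb 1\{e=1\},\qquad Y^e=X_k^e+\xi,
$$

where $V$ is uniform on $[0,1]$, $\xi$ is standard Gaussian, and $V,\xi,Z^e$ are independent. Let $Z^2$ be uniform on the cube, and let $Z^1$ have density $1+\frac12\cos(2\pi z_1)$. Both assumptions hold, with $s=1$.

ICP identifies $X_k$ over any class containing the true regression. Indeed, a residual $Y-f(Z_S)$ can be independent of $Z_S$ only if $f$ is almost surely constant, and then the residual means differ by one. Linear WVM also identifies $X_k$, because $\mathbb EZ^1=\mathbb EZ^2$ gives $\Gamma\ge w_1w_2$.

Yet $\Gamma(\mathcal B_R)=R^{-\gamma+o(1)}$, although $Y$ is independent of $Z$ in both environments. Without the intervention on the irrelevant predictor $Z_1$, Theorem 1 would give $\Gamma=w_1w_2$ over all of $L^2$.

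## 5 DISCUSSION

Over a dense class, WVM identifies a cause only if the laws of the other predictors satisfy an exact linear relation that the means of the target violate. Over Sobolev balls it can identify more, at a cost of $R^{\gamma-o(1)}$ observations that no test of the same hypothesis avoids. These lower bounds do not apply to linear classes, or to tests that use independence between residuals and predictors.

Our spurious regressions predict very poorly, which suggests a remedy. Under Assumption 2, inequality (7) below gives $\mathrm{WV}(f)\gtrsim e^{-|s|(\max f-\min f)}$, however rough $f$ is. Bounding the range of the regressors therefore preserves the signal.

Some questions remain. Our rates concern a fixed model as $R\to\infty$, and are sharp only up to factors $R^{o(1)}$. Sharpness is proved on the torus; on a domain with boundary, the signal could be smaller still. Finally, Theorem 4(ii) uses a different statistic from WVM, and we do not know whether WVM attains that sample size.

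## References

Chen, H.-B. and Niles-Weed, J. (2022). Asymptotics of smoothed Wasserstein distances. *Potential Analysis*, 56.

Dunker, F., Florens, J.-P., Hohage, T., Johannes, J., and Mammen, E. (2014). Iterative estimation of solutions to noisy nonlinear operator equations in nonparametric instrumental regression. *Journal of Econometrics*, 178.

Dvoretzky, A., Wald, A., and Wolfowitz, J. (1951). Relations among certain ranges of vector measures. *Pacific Journal of Mathematics*, 1.

Efron, B. (1969). Student's t-test under symmetry conditions. *JASA*, 64.

Goddard, A., Xiang, Y., and Soloveychik, I. (2022). Lower bounds on the error probability for invariant causal prediction. arXiv:2206.14362.

Gu, Y., Fang, C., Xu, Y., Guo, Z., and Fan, J. (2025). Fundamental computational limits in pursuing invariant causal prediction and invariance-guided regularization. arXiv:2501.17354.

Gunsilius, F. (2021). Nontestability of instrument validity under continuous treatments. *Biometrika*, 108.

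Heinze-Deml, C., Peters, J., and Meinshausen, N. (2018). Invariant causal prediction for nonlinear models. *Journal of Causal Inference*, 6.

Loh, I. (2023). Nonparametric identification and estimation with discrete instruments and regressors. *Journal of Econometrics*, 235.

Martinet, G., Strzalkowski, A., and Engelhardt, B. E. (2022). Variance minimization in the Wasserstein space for invariant causal prediction. *AISTATS*. arXiv:2110.07064.

Nash, J. (1954). $C^1$ isometric imbeddings. *Annals of Mathematics*, 60.

Peters, J., Bühlmann, P., and Meinshausen, N. (2016). Causal inference by using invariant prediction: identification and confidence intervals. *JRSS B*, 78.

Saengkyongam, S., Henckel, L., Pfister, N., and Peters, J. (2022). Exploiting independent instruments: identification and distribution generalization. *ICML*.

Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *GAFA*, 6.

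Wang, Z., Hu, Y., Bühlmann, P., and Guo, Z. (2024). Causal invariance learning via efficient optimization of a nonconvex objective. arXiv:2412.11850.

## A PROOF OF THEOREM 1

By (1), $\mathrm{WV}$ is continuous on $L^2(\pi)$, so we may take $\mathcal F=L^2(\pi)$. Fix $f$, and set

$$
U^e=Y^e-f(Z^e),\qquad a_e=\mathbb EU^e,\qquad L(f)=\sum_{e<e'}w_ew_{e'}(a_e-a_{e'})^2 .
$$

Since $W_2$ dominates the difference of means, $\mathrm{WV}(f)\ge L(f)$. We show that $\Gamma(\mathcal F)\le L(f)$.

**Imitating Independent Noise.** We use Fejér's lemma: if $g$ is integrable on $[0,1]$ and $h$ is bounded and 1-periodic, then $\int_0^1g(t)h(jt)\,dt\to\int_0^1g\int_0^1h$ as $j\to\infty$.

As $\pi$ is atomless, some measurable $T$ maps $\pi$ to the uniform law on $[0,1]$. Let $N_j(z)=\Phi^{-1}(jT(z)\bmod1)$, where $\Phi$ is the standard Gaussian distribution function. The variable $T(Z^e)$ has a density bounded by $1/w_e$.

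Conditioning on $T(Z^e)$ and applying Fejér's lemma shows that $(U^e,N_j(Z^e))$ converges in law to $(U^e,N)$, where $N$ is an independent standard Gaussian. The law of $N_j(Z^e)$ is at most $1/w_e$ times that of $N$, so the squares are uniformly integrable. Hence, for every $A>0$, $\nu_e(f-AN_j)$ converges in $W_2$ to the law of $U^e+AN$.

**Letting the Noise Grow.** Let $V$ be bounded, centered and independent of $N$, and let $V'$ be an independent copy. Talagrand's (1996) inequality states that $W_2^2(\mu,\mathcal N(0,A^2))\le2A^2\,\mathrm{KL}(\mu\,\|\,\mathcal N(0,A^2))$. Bounding KL by the $\chi^2$ divergence gives

$$
W_2^2(V+AN,AN)\le2A^2\big(\mathbb Ee^{VV'/A^2}-1\big)=O(A^{-2}).
$$

Approximating $U^e-a_e$ in $L^2$ by such variables, we get $W_2(U^e+AN,a_e+AN)\to0$ as $A\to\infty$. The laws of the $a_e+AN$ have Wasserstein variance $L(f)$. Thus $\Gamma(\mathcal F)=\inf_fL(f)$.

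**Conclusion.** The vectors $(\int f\,d\pi_e)_e$ form a subspace of $\mathbb R^E$ that contains the constant vectors. So $\inf_fL(f)$ is the squared distance from $(\mathbb EY^e)_e$ to this subspace, for the norm $(\sum_ew_ex_e^2)^{1/2}$. The annihilator of the subspace is $\{c:\sum_ec_e\pi_e=0\}$, and Euclidean duality gives the formula. ∎

## B PROOF OF THEOREM 2

We construct $F=-f$. We first find a randomized solution. We then remove its randomness in stages, keeping exact invariance at each stage.

### B.1 First Steps

For a Borel set $B$, let $\varphi^B(\omega)\in\mathbb C^E$ have entries $\mathbb E[e^{i\omega Y^e}\mathbb 1\{Z^e\in B\}]$, and write $\varphi=\varphi^{\mathbb R^m}$. The moment assumption makes these functions real analytic on $\mathbb R$.

We use Lyapunov's theorem in the following form (Dvoretzky et al., 1951). Take a set $B$, finitely many complex measures $\mu\ll\pi$, and finitely many weights $\alpha_r\ge0$ summing to one. Then $B$ has a partition $(B_r)$ with $\mu(B_r)=\alpha_r\mu(B)$ for each $r$ and each of the measures. This applies to the entries of $B\mapsto\partial_\omega^j\varphi^B(\omega)$, for any fixed $j$ and $\omega$.

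**Reservoirs.** A *reservoir* is a family of disjoint sets $S_1,\dots,S_E$ such that the matrix $M(\omega)$ with columns $\varphi^{S_i}(\omega)$ is invertible at $\omega=0$.

Given any finite partition, there are reservoirs of arbitrarily small $\pi$-measure with each $S_i$ inside one cell. Indeed, by linear independence, finitely many of the vectors $(\pi_e(B))_e$ span $\mathbb R^E$. Refine the partition by these sets, choose $E$ cells with independent vectors, and shrink them proportionally by Lyapunov's theorem.

**Admissible Densities.** Let $u(a)=(1+|a|)^{-4}$. A probability density $v$ is *admissible* if $cu\le v\le Cu$ for some $c,C>0$. It then has finite variance. We use two elementary facts.

* We have $u*u\le Cu$, and $\mu*u\ge c_\mu u$ for every probability measure $\mu$. So the convolution of an admissible density with a probability density bounded by a multiple of $u$ is admissible.
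* If $\hat\psi$ is supported in $[-\Omega,\Omega]$, then four integrations by parts give
$$
|\psi|\le C_\Omega\|\hat\psi\|_{C^4}\,u.\tag{3}
$$

Let $\kappa$ be the convolution of $u/\!\int u$ with an even Schwartz probability density whose Fourier transform is supported in $[-1,1]$. Each dilate $\kappa_t=t^{-1}\kappa(\cdot/t)$ is admissible and centered, and $\hat\kappa_t$ vanishes outside $[-1/t,1/t]$. Fix also a real, even, smooth cutoff $\beta$ that equals one on $[-1,1]$ and is supported in $[-2,2]$.

**Mixed Rules.** A *mixed rule* is a finite partition $(B_l)$ of $\mathbb R^m$ together with admissible densities $(v_l)$. It adds to $Y$ an independent draw from $v_l$ when $Z\in B_l$. The characteristic functions of the result in the $E$ environments are the entries of

$$
\sum_l\hat v_l\,\varphi^{B_l}.\tag{4}
$$

The rule is *invariant* if these entries coincide. Its *mean function* $F$ equals the mean of $v_l$ on $B_l$. Its *variance* is $V=\sum_l\pi(B_l)\operatorname{Var}(v_l)$.

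### B.2 An Invariant Mixed Rule

Fix a reservoir. For large $A$, define $\psi=(\psi_1,\dots,\psi_E)$ by

$$
\hat\psi(\omega)=\beta(\omega)\,M(\omega/A)^{-1}\big(\varphi(\omega/A)-\mathbf 1\big).
$$

Each $\psi_i$ is real, by conjugate symmetry, and has integral zero. Moreover, $\|\hat\psi\|_{C^4}\to0$ as $A\to\infty$. By (3), $\kappa-\kappa*\psi_i$ is an admissible density for large $A$.

Use the dilate of this density by $A$ on $S_i$, and use $\kappa_A$ outside the reservoir. Then (4) equals

$$
\hat\kappa(A\omega)\big[\varphi(\omega)-M(\omega)\hat\psi(A\omega)\big]=\hat\kappa(A\omega)\mathbf 1,
$$

so the rule is invariant.

### B.3 Removing the Randomness

**Claim.** *Take an invariant rule with mean function $F$ and variance $V$, and let $\varepsilon>0$. There is an invariant rule with $V'\le\varepsilon$ and $\|F'-F\|_{L^2(\pi)}^2\le V+\varepsilon$. Its characteristic function is the old one multiplied by some $\hat\kappa_t$.*

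**Cutting the Densities.** Partition $\mathbb R$ into finitely many nondegenerate intervals $I_r$. Write $v_l=\sum_r\alpha_{lr}v_{lr}$, where $v_{lr}$ is $v_l$ conditioned on $I_r$. With short bounded intervals and two remote half-lines, we get

$$
\sum_r\alpha_{lr}\operatorname{Var}(v_{lr})\le\varepsilon/4\qquad\text{for every }l.
$$

Choose $t$ with $\operatorname{Var}(\kappa_t)\le\varepsilon/4$. Choose a reservoir with $S_i\subset B_{l(i)}$ whose union $S$ satisfies $\pi(S)\max_l\operatorname{Var}(v_l)\le\varepsilon/4$. The constants below depend on these choices, which are now fixed.

**Cutting the Cells.** The function $\det M$ is analytic and nonzero at the origin. It therefore has finitely many zeros in $I=[-2/t,2/t]$, of total multiplicity $J$. For $\theta>0$, take a finite $\theta$-net of $I$ that contains these zeros and the origin.

By Lyapunov's theorem, we can partition each $B_l\setminus S$ into sets $B_{lr}$ so that the errors

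$$
\eta_{lr}\doteq\varphi^{B_{lr}}-\alpha_{lr}\varphi^{B_l\setminus S}
$$

vanish on the net, together with their first $J+4$ derivatives. The entries of $\eta_{lr}^{(j+1)}$ are bounded by $2\max_e\mathbb E|Y^e|^{j+1}$, whatever the partition. Hence $\|\eta_{lr}\|_{C^{J+4}(I)}\le C\theta$. Also, $\eta_{lr}(0)=0$ gives $\pi(B_{lr})=\alpha_{lr}\pi(B_l\setminus S)$.

**Correcting the Errors.** Define the vectors $\psi_{lr}=(\psi_{lr,i})_{i\le E}$ by

$$
\hat\psi_{lr}(\omega)=\beta(t\omega)\,\frac{\operatorname{adj}M(\omega)\,\eta_{lr}(\omega)}{\det M(\omega)}.
$$

If $\eta(\omega_0)=0$, then $\eta(\omega)/(\omega-\omega_0)=\int_0^1\eta'(\omega_0+x(\omega-\omega_0))\,dx$. So dividing by one linear factor costs one derivative. Doing this $J$ times shows that $\hat\psi_{lr}$ extends smoothly across the zeros, with $\|\hat\psi_{lr}\|_{C^4}\le C\theta$.

Thus each $\psi_{lr,i}$ is real, has integral zero, and is bounded in absolute value by $C\theta u$. Moreover, $M\hat\psi_{lr}=\eta_{lr}$ on the support of $\hat\kappa_t$.

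The new rule uses the densities

$$
\kappa_t*v_{lr}\ \text{ on }B_{lr},\qquad\quad
\kappa_t*v_{l(i)}-\sum_{l,r}\kappa_t*v_{lr}*\psi_{lr,i}\ \text{ on }S_i.
$$

The last sum is bounded in absolute value by $C\theta u$, so all these densities are admissible for small $\theta$. For the new rule, (4) equals

$$
\hat\kappa_t\Big[\sum_{l,r}\hat v_{lr}\big(\alpha_{lr}\varphi^{B_l\setminus S}+\eta_{lr}-M\hat\psi_{lr}\big)+\sum_i\hat v_{l(i)}\varphi^{S_i}\Big]=\hat\kappa_t\sum_l\hat v_l\varphi^{B_l}.
$$

It is therefore invariant.

The correction changes first and second moments by $O(\theta)$, so $V'\le3\varepsilon/4+O(\theta)$. By the law of total variance, the set $B_l\setminus S$ contributes at most $\pi(B_l)\operatorname{Var}(v_l)$ to $\|F'-F\|^2$. On $S$ we have $|F'-F|=O(\theta)$. Taking $\theta$ small proves the claim.

### B.4 Conclusion

Start from the rule of Section B.2, and apply the claim with $\varepsilon=4^{-j}$ at step $j$. Then $V_j\le4^{-j}$ and $\|F_{j+1}-F_j\|^2\le2\cdot4^{-j}$, so $F_j$ converges in $L^2(\pi)$ to some $F$.

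In environment $e$, the law produced by the $j$th rule is within $W_2$ distance

$$
w_e^{-1/2}\big(V_j^{1/2}+\|F_j-F\|\big)
$$

of the law of $Y^e+F(Z^e)$. This distance tends to zero and every rule is invariant, so $f=-F$ is invariant.

The characteristic function of its residual vanishes outside $[-1/A,1/A]$, and $A$ can be arbitrarily large. Any given characteristic function is nonzero near the origin. Hence there are infinitely many solutions up to constants. ∎

## C PROOF OF THEOREM 3

We use three lemmas, which are stated and proved in Section C.3.

### C.1 Upper Bound

Fix a small $\eta\in(0,1/(d+2))$ and an integer $N>\max\{m,(2+\gamma)/\eta\}$. Set

$$
\lambda=\lceil R^\eta\rceil,\qquad A=R^{1-(d+1)\eta},\qquad\rho=(\lambda/A)^{1/\sigma}.
$$

With $b$ from Lemma 1 and $G_\rho,\chi_\rho$ from Lemma 2, define

$$
f_R(z)=b(z)-A\,G_\rho(\lambda z).
$$

Then $\|f_R\|_{W^{d,2}}\lesssim1+A\lambda^d\sqrt{\log R}=o(R)$, so $f_R\in\mathcal B_R$ for large $R$.

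For a signed measure, write $\|\mu\|_*=\int(1+t^2)\,d|\mu|(t)$. Two positive measures of equal mass satisfy $W_2^2(\mu,\mu')\le2\|\mu-\mu'\|_*$. To see this, leave their common part in place and couple the rest arbitrarily.

**The Oscillation Acts as Independent Noise.** Let $\mu_e$ be the law of $Y^e-b(Z^e)$, and let $\zeta$ be the law of $AG_\rho(x)$ for $x$ uniform on $\mathbb T^m$. Put $\tilde p_e(y,z)=p_e(y+b(z),z)$. Splitting the torus into $\lambda^m$ cubes shows that $\nu_e(f_R)$ has density

$$
t\mapsto\int_{[0,1)^m}\lambda^{-m}\sum_{j\in\{0,\dots,\lambda-1\}^m}\tilde p_e\Big(t-AG_\rho(x),\frac{j+x}\lambda\Big)\,dx .
$$

For a smooth periodic function, such a shifted Riemann sum differs from the integral by at most the sum of the absolute Fourier coefficients at nonzero points of $\lambda\mathbb Z^m$. For $\tilde p_e(y,\cdot)$, this error is $\lesssim\lambda^{-N}(1+|y|)^{-4}$, by Assumption 1 and $N>m$. Integrating, we get

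$$
\|\nu_e(f_R)-\mu_e*\zeta\|_*\lesssim A^2\lambda^{-N}.\tag{5}
$$

**The Noise Hides the Remaining Differences.** Write $\zeta=\zeta_0+\zeta_1$, where $\zeta_0$ is the image of $\chi_\rho(x)\,dx$ under $AG_\rho$. The positive measure $\zeta_1$ has mass $\lesssim\rho^m$.

Let $\phi$ be smooth and compactly supported, with $|\phi(t)|\le1+t^2$, and set $\Psi(y)=\int\phi(y+a)\,d\zeta_0(a)$. Lemma 2, applied to $\phi(y+A\,\cdot)$, gives

$$
|\Psi^{(N)}(y)|\lesssim(A\rho^\sigma)^{-N}A^2(1+y^2)=A^2\lambda^{-N}(1+y^2).
$$

By Lemma 1, the Taylor polynomial of $\Psi$ at zero of degree $N-1$ has the same integral under every $\mu_e$. Integrating the remainder and taking the supremum over $\phi$ yields

$$
\|(\mu_e-\mu_{e'})*\zeta_0\|_*\lesssim A^2\lambda^{-N}.\tag{6}
$$

**Conclusion.** The measures $\mu_e*\zeta_1$ and $\mu_{e'}*\zeta_1$ have mass $\lesssim\rho^m$. Using a common shift, they can be coupled at quadratic cost $\zeta_1(\mathbb R)W_2^2(\mu_e,\mu_{e'})\lesssim\rho^m$. Add this coupling to the one given by (6), and then apply (5) and the triangle inequality. Both distances in part (i) are

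$$
\lesssim\rho^m+A^2\lambda^{-N}\lesssim R^{-\gamma(1-(d+2)\eta)}.
$$

Choosing $\eta$ small enough proves (i). ∎

### C.2 Lower Bound

Let $f\in\mathcal B_R$, and set $F=sf-\min(sf)\ge0$ and $v=\int_{\mathbb T^m}e^{-F}$. Shift all the residuals by the same constant, so that they become variables $U^e$ with $sU^e=sY^e-F(Z^e)$. Assumption 2 gives

$$
\mathbb Ee^{sU^1}-\mathbb Ee^{sU^2}\gtrsim v,\qquad\quad\mathbb Ee^{2sU^e}\lesssim\int e^{-2F}\le v.
$$

Couple $U^1$ and $U^2$ optimally. The inequality $|e^{sa}-e^{sb}|\le|s||a-b|(e^{sa}+e^{sb})$ and Cauchy–Schwarz give $v\lesssim W_2(\nu_1(f),\nu_2(f))\sqrt v$. By (1),

$$
\mathrm{WV}(f)\gtrsim\int_{\mathbb T^m}e^{-F}.\tag{7}
$$

Take $\tau\in(0,\sigma)\setminus\{1\}$. By Lemma 3, $F\le2$ on a ball of radius $\asymp R^{-1/\tau}$ around a minimizer of $F$. Hence $\Gamma(\mathcal B_R)\gtrsim R^{-m/\tau}$. Letting $\tau\uparrow\sigma$ and using (i) proves (ii). ∎

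### C.3 Supporting Lemmas

**Lemma 1 (Moment matching).** *Under Assumption 1, for every $N$ there is a trigonometric polynomial $b$ such that the first $N$ moments of $Y^e-b(Z^e)$ do not depend on $e$.*

*Proof.* Fourier coefficients determine a measure. So linear independence gives real trigonometric polynomials $h_e$ with $\int h_e\,d\pi_{e'}=\mathbb 1\{e=e'\}$.

Let $\mu$ be the law of the cosine of a uniform angle, with moments $m_l$. For $x\in\mathbb R^{E\times N}$, let $q_{e,x}$ be the polynomial of degree less than $N$ with

$$
l\int t^{l-1}q_{e,x}(t)\,d\mu(t)=x_{e,l},\qquad l=1,\dots,N.
$$

It exists and is linear in $x$, because the Gram matrix of the monomials in $L^2(\mu)$ is invertible. The function $F_x(z,t)=t+\sum_eh_e(z)q_{e,x}(t)$ then satisfies

$$
\iint F_x^l\,d\pi_e\,d\mu=m_l+x_{e,l}+O(|x|^2).
$$

Fix $r>0$ so small that the vector of remainders has norm at most $r/3$ on the ball $|x|\le r$. For an integer $j$ and $K>0$, set

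$$
b_x(z)=-K\,F_x(z,\cos2\pi jz_1),\qquad\Lambda(x)_{e,l}=K^{-l}\,\mathbb E\big(Y^e-b_x(Z^e)\big)^l-m_l .
$$

By Fejér's lemma, $\int F_x(z,\cos2\pi jz_1)^l\,d\pi_e$ converges to the double integral above as $j\to\infty$. The convergence is uniform on the ball, since these are polynomials in $x$ of bounded degree.

Taking $j$ large, and then $K$ large, we obtain $|\Lambda(x)-x|\le r$ on the ball. By Brouwer's theorem, $x\mapsto x-\Lambda(x)$ has a fixed point, and there $\Lambda(x)=0$. ∎

**Lemma 2 (A noise profile).** *For small $\rho>0$ there are smooth functions $G_\rho:\mathbb T^m\to[-m,m]$ and $\chi_\rho:\mathbb T^m\to[0,1]$ such that*

$$
\|G_\rho\|_{W^{d,2}}\lesssim\sqrt{\log(1/\rho)},\qquad\int(1-\chi_\rho)\lesssim\rho^m,
$$

*and, for every $N$ and every smooth $\phi$,*

$$
\Big|\int\phi^{(N)}(G_\rho)\,\chi_\rho\Big|\le C_N\,\rho^{-\sigma N}\sup_{[-m,m]}|\phi| .
$$

*The constants do not depend on $\rho$.*

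*Proof.* The function $H(x)=\sum_i\cos(2\pi x_i)$ has critical set $\mathcal C=\{0,\frac12\}^m$. With $\delta(x)=\operatorname{dist}(x,\mathcal C)$, we have $|\nabla H|\asymp\delta$.

If $\sigma=2$, let $G=H$. Otherwise we turn the critical points into cusps. Choose a smooth bijection $\theta$ of $(0,1/8]$ with $\theta'>0$, equal to $r^{\sigma/2}$ near $0$ and to $r$ near $1/8$. For $c\in\mathcal C$ and $0<|x|\le1/8$, set $\Theta(c+x)=c+\theta(|x|)x/|x|$, and let $\Theta$ be the identity elsewhere. Put $G=H\circ\Theta$.

The map $\Theta$ is a diffeomorphism of $\mathbb T^m\setminus\mathcal C$. Near $c$, the map $x\mapsto\Theta(c+x)-c$ is homogeneous of degree $\sigma/2$, and all singular values of its derivative are $\asymp\delta^{\sigma/2-1}$. In both cases, the chain rule gives

$$
|\nabla G|\asymp\delta^{\sigma-1},\qquad|\nabla^jG|\lesssim\delta^{\sigma-j}\ \ (j\ge1),\qquad|G-G(c)|\lesssim\delta^\sigma\ \text{ near }c.
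$$

Let $\chi_\rho=\chi(\delta/\rho)$, where $\chi$ is a smooth $[0,1]$-valued function equal to zero on $[0,1]$ and to one on $[2,\infty)$. Then $\int(1-\chi_\rho)\lesssim\rho^m$.

If $\sigma=2$, take $G_\rho=G$, whose Sobolev norm is a constant. Otherwise $\sigma=d-m/2$. We then take $G_\rho=G(c)+\chi_{\rho/2}\,(G-G(c))$ near each $c$, and $G_\rho=G$ elsewhere, so that

$$
\|G_\rho\|_{W^{d,2}}^2\lesssim1+\int_{\delta\ge\rho/2}\delta^{2\sigma-2d}=1+\int_{\delta\ge\rho/2}\delta^{-m}\lesssim\log(1/\rho).
$$

In both cases $G_\rho=G$ on the support of $\chi_\rho$. The vector field $W=\nabla G/|\nabla G|^2$ satisfies $W\cdot\nabla G=1$ and $|\nabla^jW|\lesssim\delta^{1-\sigma-j}$. With $Dg=-\operatorname{div}(gW)$, integration by parts gives

$$
\int\phi^{(N)}(G)\,\chi_\rho=\int\phi(G)\,D^N\chi_\rho .
$$

By induction on $l$, we have $|\nabla^jD^l\chi_\rho|\lesssim\delta^{-\sigma l-j}$, and these functions vanish where $\delta<\rho$. Hence $|D^N\chi_\rho|\lesssim\rho^{-\sigma N}$. ∎

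The last lemma is a form of Glaeser's inequality for nonnegative functions.

**Lemma 3 (Flatness near the minimum).** *Let $\tau\in(0,\sigma)\setminus\{1\}$. There is $K\asymp R$ such that, for every $f\in\mathcal B_R$, the function $F=sf-\min(sf)$ satisfies*

$$
|F(z')-F(z)|\le2\sqrt\theta\,(1+F(z))\qquad\text{whenever }\theta\doteq K|z-z'|^\tau\le1 .
$$

*Proof.* By the Sobolev embedding theorem, $\|f\|_{C^\tau}\lesssim R$. If $\tau<1$, this gives $|F(z')-F(z)|\le\theta$.

If $1<\tau<2$, view $F$ as a periodic function on $\mathbb R^m$. For a suitable $K\asymp R$,

$$
|F(z+x)-F(z)-x\cdot\nabla F(z)|\le K|x|^\tau\qquad\text{for all }x.
$$

Take $x$ of length $K^{-1/\tau}$ opposite to the gradient. Since $F\ge0$, we get $|\nabla F(z)|\le K^{1/\tau}(1+F(z))$. Hence $|F(z')-F(z)|\le\theta^{1/\tau}(1+F(z))+\theta$, which implies the claim. ∎

## D PROOF OF THEOREM 4

### D.1 Lower Bound

Take $f_R$ from Theorem 3(i), with $\varepsilon/2$ in place of $\varepsilon$. Let $r_e$ be the density of $\nu_e(f_R)$, and set $r=\min_er_e$ and $\Delta=1-\int r$. For large $R$,

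$$
\Delta\le\sum_e\mathrm{TV}(\nu_1(f_R),\nu_e(f_R))\le\min\{R^{-\gamma+\varepsilon},1/2\}.
$$

Define

$$
\frac{dQ_e}{dP_e}(x,y)=\frac1{1-\Delta}\cdot\frac{r}{r_e}\big(y-f_R(z)\big).
$$

Under every $Q_e$, the residual of $f_R$ has density $r/(1-\Delta)$. So $\Gamma(\mathcal B_R)=0$ for these laws and, as in Corollary 1, they come from a model (2) with $f^*=f_R$.

Since $(1-\Delta)Q_e\le P_e$, we have $Q_e\le2P_e$ and $\mathrm{TV}(P_e,Q_e)\le\Delta$. The laws of the full samples are therefore within total variation distance $n\Delta$. This proves (i).

### D.2 A Matching Test

Use $n_0=\min(n_1,n_2)$ observations from each of the first two environments, and set

$$
D_i(f)=e^{s(Y_i^1-f(Z_i^1))}-e^{s(Y_i^2-f(Z_i^2))}.
$$

Reject when

$$
\sum_iD_i(f)>\Big(2\log(1/\alpha)\sum_iD_i(f)^2\Big)^{1/2}\qquad\text{for all }f\in\mathcal B_R.\tag{8}
$$

**Level.** The ball $\mathcal B_R$ is compact for the uniform norm. Under the null hypothesis it therefore contains an invariant function $f_0$. The $D_i(f_0)$ are independent and symmetric. As in Efron (1969), we condition on their absolute values. Hoeffding's inequality then bounds the probability of (8) by $\alpha$.

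**Power.** Partition the torus into cubes of side $h=1/\lceil R^{(1+\eta)/\tau}\rceil$. Choose $\tau<\sigma$ close to $\sigma$, with $\tau\ne1$, and choose $\eta>0$ small, so that $n_0h^m\ge R^\eta$ for large $R$. For a cube $B$ and $e,j\in\{1,2\}$, put

$$
S_{e,j}(B)=\frac1{n_0h^m}\sum_ie^{jsY_i^e}\,\mathbb 1\{Z_i^e\in B\}.
$$

By Assumption 2, every moment of a summand is $O(h^m)$. Rosenthal's inequality gives

$$
\mathbb E|S_{e,j}(B)-\mathbb ES_{e,j}(B)|^q\le C_q(n_0h^m)^{-q/2}\qquad\text{for every }q\ge2.
$$

There are only polynomially many cubes in $R$, so we may take $q$ large and use a union bound. With probability tending to one, all cubes satisfy

$$
S_{1,1}(B)-S_{2,1}(B)\ge c,\qquad S_{e,j}(B)\le C,
$$

for constants $c,C>0$. We work on this event, which does not involve $f$.

Let $f\in\mathcal B_R$. Inequality (8) is unchanged when a constant is added to $f$, so we may replace $sf$ by $F=sf-\min(sf)$. Set $a_B=\sup_Be^{-F}$ and $V=\sum_Ba_B\ge1$.

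If $a_B\ge h^{2m}$, then $\inf_BF\lesssim\log R$. By Lemma 3, the oscillation of $F$ on $B$ is then $\lesssim R^{-\eta/2}\log R$. For large $R$, such a cube contributes at least $(c/2)\,n_0h^ma_B$ to $\sum_iD_i$. The weights $a_B$ of the other cubes sum to at most $h^m$, and each of them contributes at least $-Cn_0h^ma_B$. Hence, uniformly in $f$,

$$
\sum_iD_i\ge\frac c4\,n_0h^mV,\qquad\quad\sum_iD_i^2\le2C\,n_0h^m\sum_Ba_B^2\le2C\,n_0h^mV .
$$

It follows that $\sum_iD_i/(\sum_iD_i^2)^{1/2}\gtrsim(n_0h^m)^{1/2}\ge R^{\eta/2}$. So (8) holds for large $R$, which proves (ii). ∎
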